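\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{prop}[lemma]{Proposition}
\newtheorem{cor}[lemma]{Corollary}
\newtheorem{defn}{Definition}
\theoremstyle{remark}
\newtheorem{rmk}{Remark}
\renewcommand{\epsilon}{\varepsilon}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\newcommand{\LCS}{\mathrm{LCS}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bv}{\mathbf{v}}

\title{An $n/\log n$ Term in the Johnson Bound for Insdel Codes over Fixed Alphabets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Johnson-type bound of Hayashi and Yasunaga for insertions and deletions, like its later refinements, does not involve the alphabet size. It gives nothing beyond unique decoding when only deletions occur. We prove a bound that goes further over every fixed alphabet, provided that a positive fraction of deletions is allowed. Every code of length $n$ is then list-decodable, with list size $O(\log n)$, from $\Omega(n/\log n)$ more errors than the Hayashi--Yasunaga radius. In particular, there is a Johnson-type bound for deletions only.

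We show that $n/\log n$ is the correct order for $q$-ary codes of relative distance below $(q-1)/(q+1)$. For deletions only we show this in a larger range, which for binary codes ends at $(\sqrt3-1)/2$. In these ranges, the worst-case list at a small fixed distance $\epsilon$ beyond the Hayashi--Yasunaga radius has size $\exp(2^{-\Theta(1/\epsilon)}n)$. Below $(q-1)/(q+1)$ we also show that there is no $n/\log n$ term when only insertions occur, and we determine the asymptotic Johnson radius for every fixed list size.
\end{abstract}

\section{Introduction}\label{sec:intro}

A Johnson bound converts minimum distance into a guarantee of list-decodability \cite{Joh62}. Ideally it names a radius with two properties:
\begin{itemize}
\item[(i)] below the radius, all codes of the given distance have lists of polynomial size;
\item[(ii)] above the radius, some code of that distance has a list of superpolynomial size.
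\end{itemize}
For codes with insertion and deletion errors (insdel codes), two questions have been raised.

\noindent\textbf{Open problem 1} (Liu, Tjuawinata and Xing \cite{LTX23})\textbf{:} Find a bound for insdel codes with both properties, if there is one.

\noindent\textbf{Open problem 2} (Hayashi and Yasunaga \cite[Section 4.1]{HY20})\textbf{:} Give a Johnson-type bound when only deletions occur.

We answer the second question for every fixed alphabet and every fixed relative distance. We answer the first for $q$-ary codes of relative distance below $(q-1)/(q+1)$. When deletions occur, the radius has a second-order term, and we determine it up to a constant factor.

\subsection{Informal definition and brief literature review}

A code of length $n$ has relative distance at least $\delta$ if no two codewords have a common subsequence longer than $(1-\delta)n$. It is $(\tau_I,\tau_D,L)$-insdel-list-decodable if every word can be obtained from at most $L$ codewords by at most $\tau_In$ insertions and at most $\tau_Dn$ deletions.

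Bukh, Guruswami and H{\aa}stad \cite{BGH17} constructed $q$-ary codes of positive rate for every $\delta<1-2/(q+\sqrt q)$. Hamai \cite{Ham26} recently showed that the binary value $\sqrt2-1$ cannot be improved. Guruswami, Haeupler and Shahrasbi \cite{GHS21} determined the pairs $(\tau_I,\tau_D)$ from which \emph{some} code of positive rate is list-decodable. A Johnson bound concerns \emph{every} code of a given distance.

\subsection{Previous Results}

Wachter-Zeh \cite{Wac18} began the study of Johnson-type bounds for insdel codes. Hayashi and Yasunaga \cite{HY20} corrected that argument. They proved that lists have bounded size if
\[
\delta>\Delta(\tau_I,\tau_D)\triangleq1-\frac{(1-\tau_D)^2}{1-\tau_D+\tau_I},
\qquad\text{equivalently}\qquad
\tau_I<J(\delta,\tau_D)\triangleq\frac{(\delta-\tau_D)(1-\tau_D)}{1-\delta}.
\]
We call this the HY bound. When $\tau_I=0$ it is the unique decoding condition $\tau_D<\delta$.

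Liu, Tjuawinata and Xing \cite{LTX23} improved, in some parameter ranges, the radius obtained for a prescribed list size. Yang \cite{Yan26} strengthened both results by encoding a list as a constant-weight code, and proved the resulting bound tight over alphabets whose size grows at least linearly with $n$. All three bounds require $\tau_D<\delta$, and none depends on $q$.

\subsection{Our Main Contribution}

Logarithms are to base $2$. Put
\[
\delta_q\triangleq\frac{q-4+\sqrt{q^2+8}}{2q}.
\]
Then $\delta_q>(q-1)/(q+1)$, and $\delta_2=(\sqrt3-1)/2\approx0.366$.

\begin{theorem}\label{thm:main}
Fix $q\ge2$ and $0<\tau_D\le\delta<1$, and let $J=J(\delta,\tau_D)$. There are constants $c,C>0$ such that the following hold for $q$-ary codes of sufficiently large length $n$ and relative distance at least $\delta$.
\begin{enumerate}
\item Every such code is $\bigl(J+\frac c{\log n},\,\tau_D+\frac c{\log n},\,C\log n\bigr)$-insdel-list-decodable.
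\item If $\delta<\frac{q-1}{q+1}$, some such code is not $\bigl(J+\frac C{\log n},\,\tau_D,\,2^{\sqrt n}\bigr)$-insdel-list-decodable.
\item If $\delta<\delta_q$, some such code is not $\bigl(0,\,\delta+\frac C{\log n},\,2^{\sqrt n}\bigr)$-insdel-list-decodable.
\end{enumerate}
\end{theorem}

Thus for $0<\delta<\delta_q$ the Johnson radius for deletions only is $\delta n+\Theta(n/\log n)$.

We prove more precise estimates. Fix radii with $\tau_D>0$ such that either $\Delta(\tau_I,\tau_D)<(q-1)/(q+1)$, or $\tau_I=0$ and $\tau_D<\delta_q$. Let $\Lambda$ be the largest list of a code of relative distance at least $\Delta-\epsilon$. Corollary~\ref{cor:upper} and Theorems~\ref{thm:del} and~\ref{thm:gen} give
\begin{equation}\label{eq:exponent}
\log\Lambda=2^{-\Theta(1/\epsilon)}\,n\qquad\text{for }C/\log n\le\epsilon\le\epsilon_0,
\end{equation}
where $C$ and $\epsilon_0$ are positive constants.

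Two further results hold below distance $(q-1)/(q+1)$. If $\tau_D=0$, superpolynomial lists already appear $n2^{-\Omega(\sqrt{\log n})}$ insertions beyond the HY bound, so the $n/\log n$ term is caused by deletions. For each fixed list size, Yang's radius is asymptotically optimal over every alphabet (Theorem~\ref{thm:fixedL}).

We do not determine the constant in front of $n/\log n$. Nor do we determine the Johnson radius at distances above the stated ranges.

\subsection{Our Technique}

The earlier bounds align two codewords through the received word $\by$ and ignore the symbols that the channel deleted. We use these symbols. A stopping-time decomposition, of the Calder\'on--Zygmund kind, assigns each deleted copy of a given letter to a maximal dyadic window of $\by$ in which such copies are dense. If two codewords share a window, then matching this letter there beats the alignment through $\by$. There are $O(\log n)$ window sizes, so shared windows contribute $\Omega(n/\log n)$ on average. Pigeonholing on the large windows gives the upper bound in \eqref{eq:exponent}. Guruswami, He and Li \cite{GHL23} used dyadic scales and coarse statistics in a related way to bound the size of deletion codes.

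For the converse, the deleted symbols must be spread over many scales. Each of $K$ inner words receives long runs at its own scale, and we show that these runs are almost useless for matching. A run in one word can still be matched with scattered symbols of the other, but this forces the alignment away from the diagonal. We construct $\by$ so that leaving the diagonal costs more than the run gains.

Words oscillating at different scales come from Bukh and Ma \cite{BM14}. Our linear bounds on matchings are asymmetric versions of the span in \cite{BGH17}. The sequence in Lemma~\ref{lem:types} plays the role of a synchronization string \cite{HS17}.

\subsection{Comparison}

Part 1 of Theorem~\ref{thm:main} applies beyond the HY radius, where the bounds of \cite{HY20,LTX23,Yan26} give no polynomial list size. It cannot hold independently of the alphabet, because Yang's bound is attained over large alphabets. Parts 2 and 3 show that, in their ranges, the leading term of the HY radius cannot be improved even for binary codes. This is consistent with \cite{LTX23}, whose improvement concerns a fixed list size.

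\subsection{Organization}

Section~\ref{sec:prelim} fixes notation, and Section~\ref{sec:johnson} proves the new bound. Section~\ref{sec:del} proves the converse for deletions only, and Section~\ref{sec:gen} extends it to insertions and deletions. Section~\ref{sec:comp} deduces Theorem~\ref{thm:main} and treats fixed list sizes.

\section{Preliminaries}\label{sec:prelim}

Let $\Sigma_q=\{0,\dots,q-1\}$ and $x_+=\max\{x,0\}$. We write $\LCS(\mathbf a,\mathbf b)$ for the length of a longest common subsequence. The Levenshtein distance is $|\mathbf a|+|\mathbf b|-2\LCS(\mathbf a,\mathbf b)$, so relative distance $\delta$ means minimum Levenshtein distance $2\delta n$. Throughout, $\tau_I\ge0$, $0\le\tau_D<1$ and $\Delta=\Delta(\tau_I,\tau_D)$.

\begin{defn}
The \emph{list} of a word $\by$ is the set of codewords from which $\by$ can be obtained by at most $\tau_In$ insertions and at most $\tau_Dn$ deletions. We denote by $\Lambda_q(n,\delta,\tau_I,\tau_D)$ the largest size of a list, over all $\by$ and all codes in $\Sigma_q^n$ of relative distance at least $\delta$.
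\end{defn}

We use the following normalization, as in \cite[Lemma 3.1]{Yan26}.

\begin{lemma}\label{lem:normal}
Let $s=\lfloor\tau_Dn\rfloor$ and $t=\lfloor\tau_In\rfloor$. For every list there is a word of length $N=n-s+t$ that has a common subsequence of length $n-s$ with each member of the list.
\end{lemma}
\begin{proof}
Each $\bc$ in the list of $\by$ satisfies $\LCS(\bc,\by)\ge\max\{n-s,|\by|-t\}$. If $|\by|\le N$, pad $\by$. Otherwise remove any $|\by|-N$ symbols from it.
\end{proof}

\section{A Johnson-Type Bound over a Fixed Alphabet}\label{sec:johnson}

\begin{theorem}\label{thm:johnson}
Let $\delta>0$ and $\tau_D>0$, and suppose that $\tau_In$ and $\tau_Dn$ are integers. For an integer $h\ge1$ put
\[
G_h=\frac{\tau_D^2}{32q^2(1+\tau_I)(h+1)}.
\]
If $\delta>\Delta-G_h$, then
\[
\Lambda_q(n,\delta,\tau_I,\tau_D)\le q\cdot2^{4(1+\tau_I)n/2^h}\cdot\frac{\delta}{\delta-\Delta+G_h}.
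\]
\end{theorem}
\begin{proof}
Fix a list, and let $\by$ be the word of length $N$ given by Lemma~\ref{lem:normal}. For each member $\bc$, fix a common subsequence with $\by$ of length $n-s$, and let $Y_\bc\subseteq\{1,\dots,N\}$ be its set of positions in $\by$. Call the other $s$ symbols of $\bc$ \emph{extra}. An extra symbol lies in \emph{gap} $i$ if the last non-extra symbol before it is matched to position $i$ of $\by$. It lies in gap $0$ if there is no such symbol. Let $\sigma_\bc$ be a letter that occurs at least $s/q$ times among the extra symbols.

Let $U$ be the least power of two exceeding $n+t$, so that $U\le2(n+t)$. A \emph{window} is a dyadic subinterval of $\{0,\dots,U-1\}$. A window $W$ is \emph{heavy} for $\bc$ if its gaps contain at least $2|W|-1$ extra copies of $\sigma_\bc$. Let $\mathcal H_\bc$ be the set of maximal heavy windows. They are pairwise disjoint.

A gap containing an extra $\sigma_\bc$ is heavy, so $\mathcal H_\bc$ covers all these symbols. The whole interval is not heavy. Hence each $W\in\mathcal H_\bc$ has a parent that is not heavy, and $W$ contains fewer than $4|W|$ extra copies of $\sigma_\bc$. Therefore
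\begin{equation}\label{eq:mass}
\sum_{W\in\mathcal H_\bc}|W|\ge\frac s{4q}.
\end{equation}

We claim that if $\sigma_\bc=\sigma_{\bc'}$, where $\bc=\bc'$ is allowed, then
\begin{equation}\label{eq:pair}
\LCS(\bc,\bc')\ge|Y_\bc\cap Y_{\bc'}|+\sum_{W\in\mathcal H_\bc\cap\mathcal H_{\bc'}}|W|.
\end{equation}
Give the key $i$ to a symbol matched to position $i$, and the key $i+\frac12$ to an extra symbol in gap $i$. Keys do not decrease along a codeword. Begin by matching the symbols of $\bc$ and $\bc'$ that have equal integer keys. A common window $W=\{i,\dots,i'\}$ corresponds to the key range $[i+\frac12,i'+\frac12]$, which contains $|W|-1$ integers. Replace the matches in this range by $2|W|-1$ matches of the letter $\sigma_\bc$. This gains at least $|W|$. The ranges of different common windows are disjoint, so \eqref{eq:pair} follows.

Now classify the list by the letter $\sigma_\bc$ and by the set of windows in $\mathcal H_\bc$ of size at least $2^h$. There are fewer than $2U/2^h$ windows of such sizes, so there are at most $q\,2^{4(n+t)/2^h}$ classes.

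Consider a class of size $L$, and let $k_W$ count its members with $W\in\mathcal H_\bc$. The windows with $k_W>0$ have total size at most $(h+1)U$. Indeed, each of the $h$ small sizes contributes at most $U$, and the large windows are disjoint. By \eqref{eq:mass} and the Cauchy--Schwarz inequality,
\[
\sum_W|W|k_W^2\ge\frac{(Ls/4q)^2}{(h+1)U}\ge L^2G_hn,
\qquad
\sum_{\bc,\bc'}|Y_\bc\cap Y_{\bc'}|\ge\frac{L^2(n-s)^2}{N}=L^2(1-\Delta)n.
\]
Summing \eqref{eq:pair} over all ordered pairs in the class gives
\[
L^2(1-\Delta+G_h)\le L+L(L-1)(1-\delta).
\]
Thus $L(\delta-\Delta+G_h)\le\delta$, which proves the theorem.
\end{proof}

\begin{cor}\label{cor:upper}
Fix $q$, $\tau_I$ and $\tau_D>0$. There are $c,\epsilon_0>0$ such that for all large $n$:
\begin{enumerate}
\item $\Lambda_q(n,\Delta-c/\log n,\tau_I,\tau_D)=O(\log n)$;
\item $\log\Lambda_q(n,\Delta-\epsilon,\tau_I,\tau_D)\le2^{-c/\epsilon}n$ whenever $1/\log n\le\epsilon\le\epsilon_0$.
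\end{enumerate}
\end{cor}
\begin{proof}
Round both radii up to multiples of $1/n$. This changes $\Delta$ by $O(1/n)$. We have $G_h\ge\alpha/h$ for a constant $\alpha>0$. Let $c=\min\{\alpha/4,1/2\}$.

For the first claim take $h=\lceil\log n\rceil$. The denominator in Theorem~\ref{thm:johnson} is then $\Omega(1/\log n)$.

For the second take $h=\lfloor\alpha/(3\epsilon)\rfloor$. The denominator is at least $\epsilon$, so
\[
\log\Lambda_q\le O(2^{-\alpha/(3\epsilon)}n)+\log(q/\epsilon).
\]
The first term is at most $\frac122^{-c/\epsilon}n$ when $\epsilon_0$ is small. So is the second, because $2^{-c/\epsilon}n\ge\sqrt n$.
\end{proof}

\section{Tightness for Deletions Only}\label{sec:del}

We first consider $\tau_I=0$, where $\Delta=\tau_D$.

\begin{theorem}\label{thm:del}
Let $q\ge2$ and $0<\tau_D<\delta_q$. There are $C,\epsilon_0>0$ such that for $0<\epsilon\le\epsilon_0$ and $n\ge2^{C/\epsilon}$,
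\[
\log\Lambda_q(n,\tau_D-\epsilon,0,\tau_D)\ge2^{-C/\epsilon}n.
\]
\end{theorem}

The lemmas of this section allow arbitrary $\tau_I$, since Section~\ref{sec:gen} uses them again. From now on $K$ is a sufficiently large prime. Constants, including those in $O(\cdot)$, may depend on $q$ and the radii, but not on $K$ or $n$. We fix a set $\Gamma\subseteq\Sigma_q$ of $g$ letters.

\subsection{Prices of matchings}

A \emph{placed word} on $[0,m)$ is a word whose symbols are given real positions in $[0,m)$, nondecreasing from left to right. For an interval $I$ of length $|I|$, let $A_I$ be the subword of $A$ with positions in $I$.

A \emph{matching} $\mu$ of two placed words $(A,B)$ is an occurrence of a common subsequence. Each matched pair of symbols gives a point $(i,j)$ of positions. Take the smallest closed intervals containing the first coordinates and the second coordinates. Their lengths are the \emph{width} $a$ and the \emph{height} $b$ of $\mu$. If the two intervals are disjoint, $\mu$ is \emph{separated}.

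When $\mu$ is cut into consecutive pieces, their widths sum to at most $a$ and their heights to at most $b$. Pieces of a separated matching are separated.

\begin{defn}
Each of the following holds \emph{with error $e$} if the stated inequality does.
\begin{enumerate}
\item $A$ has \emph{density} $P$: each letter of $\Gamma$ occurs at most $P|I|+e$ times in $A_I$, for every $I$.
\item $(A,B)$ has \emph{diagonal rate} $\nu$: $\LCS(A_I,B_I)\le\nu|I|+e$ for every $I$.
\item A pair $(X,Y)$ of nonnegative numbers is a \emph{global price} for $(A,B)$: $|\mu|\le Xa+Yb+e$ for every matching. It is a \emph{separated price} if this holds for every separated matching.
\end{enumerate}
\end{defn}

Prices of either kind are preserved by convex combinations and by increasing a coordinate. A global price $(X,Y)$ gives the diagonal rate $X+Y$.

A \emph{block of size $\ell$} consists of one run of length $\ell$ of each letter of $\Gamma$, in increasing order. To insert it at a \emph{site} $x$, we put it just after all symbols of position at most $x$, and give all its symbols the position $x$.

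\begin{lemma}\label{lem:runs}
Suppose that $B$ has density $P>0$ and that $(X,Y)$ is a global (separated) price for $(A,B)$, both with error $e$. Let $A'$ be obtained from $A$ by inserting blocks. If a matching (separated matching) $\mu$ of $(A',B)$ uses $r$ of the new runs, of total length $u$, then
\begin{equation}\label{eq:runs}
|\mu|\le Xa+Yb+(1-Y/P)_+u+(2r+1)e.
\end{equation}
In particular, suppose that the sites are at least $D$ apart and that every interval $I$ receives at most $w|I|+e_1$ new symbols. Then
\[
\bigl(X+w(1-Y/P)_++2qe/D,\ Y\bigr)
\]
is a price of the same kind for $(A',B)$, with error $e_1+(2q+1)e$. The same holds with the roles of the two words exchanged.
\end{lemma}
\begin{proof}
Cut $\mu$ into $r$ pieces that each use one new run, and at most $r+1$ pieces that use none. Apply the price to the latter. A piece of size $k$ and height $b'$ in a run of length $\ell$ satisfies $k\le\ell$ and $k\le Pb'+e$. Averaging these, with weight $\min\{1,Y/P\}$ on the second, gives $k\le Yb'+(1-Y/P)_+\ell+e$. Summing proves \eqref{eq:runs}. For the second statement use $r\le q(a/D+1)$ and $u\le wa+e_1$.
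\end{proof}

\begin{lemma}\label{lem:glue}
Suppose that $(A,B)$ has diagonal rate $\nu$ and separated price $(X,Y)$, both with error $e>0$. Let $\gamma>0$, $X'=X+\gamma$, $Y'=Y+\gamma$ and $Q=e/\gamma$. Call a point $(i,j)$ \emph{near} if $|i-j|\le Q$.
\begin{enumerate}
\item A matching without near points satisfies $|\mu|\le X'a+Y'b+2e$.
\item Every matching satisfies $|\mu|\le X'a+Y'b+(\nu-X'-Y')_+\min\{a,b\}+(5+2\nu/\gamma)e$.
\end{enumerate}
\end{lemma}
\begin{proof}
For the first part, cut $\mu$ according to the value of $\lfloor(i+j)/Q\rfloor$. There are at most $(a+b)/Q+2$ pieces. Each has width plus height less than $Q$ and no near point, so it is separated. Apply the price to each piece.

For the second part, we may assume that $\mu$ has a near point. Apply the first part before the first near point and after the last one. The remaining piece, of width $a'$ and height $b'$, lies in a square $I\times I$ with $|I|\le\min\{a',b'\}+2Q$. Its size is therefore at most $\nu\min\{a',b'\}+2\nu Q+e$. Add the three bounds.
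\end{proof}

\subsection{Layers}

To obtain small separated prices, we let the scale of the blocks vary along the word.

\begin{lemma}\label{lem:types}
Let $0<\zeta<1$ and $T=\lceil2^{1/\zeta}\rceil$. There is a sequence of length $2^{K^2}$ over $\{1,\dots,T\}$ in which any two disjoint substrings, of total length $k$, have no common subsequence longer than $\zeta k+5K^2$.
\end{lemma}
\begin{proof}
In a uniformly random sequence, a given pair of disjoint substrings fails with probability at most $2^kT^{-\zeta k-5K^2}\le2^{-5K^2}$. There are at most $2^{4K^2}$ pairs.
\end{proof}

Fix a constant $\zeta$ and such a sequence. Let $e$ be a power of $K$, and let $0<\lambda\le K$ with $\lambda K$ an integer. Put $R=eK^{5T+5}$, and let $m\le2^{K^2}$ be a multiple of $R$.

The \emph{layer with parameters $(e,\lambda)$} is the following set of sites and blocks. Divide $[0,m)$ into \emph{regions} of length $R$, whose \emph{types} are the successive terms of the sequence. Divide a region of type $k$ into cells of length $E_k=eK^{5k}$. The midpoint of each cell is a site, and it carries a block of size $\lambda E_k$.

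A word \emph{takes a fraction $\theta$} of the layer if it receives the blocks at a set of sites which, within each region, repeats every $K^2$ sites and contains $\theta K^2$ sites per period.

\begin{lemma}\label{lem:layer}
Let $A,B$ have density $P$ and separated price $(X,Y)$, with error $e$. Let $A',B'$ result when each takes a fraction $\theta>0$ of the layer. Put $P'=P+\theta\lambda$ and $w=g\theta\lambda$. Suppose that no region contains more than $\omega R$ symbols of $A'$ or of $B'$, where $\omega\le2qK$. Then, with error $K^4R$, the words $A',B'$ have density $P'$ and separated price
\[
\bigl(X+w(1-Y/P')_++\zeta\omega+O(K^{-2}),\ \ Y+w(1-X/P')_++\zeta\omega+O(K^{-2})\bigr).
\]
\end{lemma}
\begin{proof}
An interval $I$ inside a region of type $k$ receives at most $\theta\lambda|I|+O(K^3E_k)$ copies of each letter of $\Gamma$. A whole region receives exactly $\theta\lambda R$. This gives the density.

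Cut a separated matching according to the pair of regions containing its points. There are at most $(a+b)/R+3$ pieces.

Suppose that the two regions of a piece have different types $k<k'$. Restrict the words to these regions and apply Lemma~\ref{lem:runs} twice, with the density bound $P'$. Insert the blocks of type $k$ first, which leaves an error $O(K^3E_k)$. Then insert those of type $k'$, whose sites are at least $K^5E_k$ apart. The piece obeys the claimed price without the terms $\zeta\omega$, with error $O(K^3E_T)=O(R/K^2)$. Over all pieces, these errors sum to $O((a+b+R)/K^2)$.

It remains to count the matches in pairs of regions of equal type. View these pairs as the edges of a bipartite graph. The matching spans at most $a/R+2$ regions in $A'$ and $b/R+2$ regions in $B'$. Since it is separated, the two ranges share at most one region. Pairwise disjoint edges give a common subsequence of the two type substrings, so there are at most
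\[
\zeta\bigl((a+b)/R+4\bigr)+5K^2+1
\]
of them. By K\H{o}nig's theorem, this many regions cover all edges. These regions hold at most $\zeta\omega(a+b)+O(K^3R)$ symbols. Adding the two contributions completes the proof.
\end{proof}

\subsection{The inner code}

The next definition describes the part of the codewords that survives the channel.

\begin{defn}\label{def:base}
Let $\rho,\nu>0$ and $0<P_0\le P_1$ be constants such that $w\triangleq g(P_1-P_0)$ equals $\tau_D\rho$. A \emph{base family} with error $e\ge1$ consists of a word $\by$ and placed words $A_v$ on $[0,m)$, indexed by $v\in V\subseteq\{1,\dots,K\}$, with the following properties.
\begin{enumerate}
\item The $A_v$ are subsequences of $\by$. They have a common length between $(\rho-w-O(1/K))m$ and $(\rho-w)m$, and $|\by|-|A_v|\le\tau_I\rho m$.
\item Each $A_v$ has at most $\rho|I|+O(e)$ symbols in any interval $I$, and has density $P_0$ with error $O(e)$. For $v\ne v'$, the pair $(A_v,A_{v'})$ has diagonal rate $\nu+O(1/K)$ with error $O(e)$.
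\item Write $Y^+=Y+w(1-X/P_0)_+$. For each condition below, some constant pair $(X,Y)$ satisfies it and is a separated price, with error $O(e)$, for all $(A_v,A_{v'})$ with $v\ne v'$:
\begin{itemize}
\item[(a)] $X\ge P_0$ and $X+Y<\nu$;
\item[(b)] $X+\max\{Y^+,P_1\}<\nu$;
\item[(c)] $Y^+<\nu/2$ and $X+w\bigl(1-\nu/(2P_1)\bigr)_+<\nu/2$.
\end{itemize}
\end{enumerate}
\end{defn}

\begin{prop}\label{prop:inner}
Consider a base family with $m=2^KK^2e$, or with $\tau_D=0$ and $m=Ke$. There are placed words $A'_v$ $(v\in V)$ on $[0,m)$, of a common length between $(\rho-O(1/K))m$ and $\rho m$, such that $\by$ is obtained from each by at most $\tau_I\rho m$ insertions and $\tau_D\rho m$ deletions. Moreover, for constants $C_1>0$ and $0<\gamma\le\nu/2$, every matching of $(A'_v,A'_{v'})$, including the case $v=v'$, satisfies
\begin{equation}\label{eq:inner}
|\mu|\le\frac\nu2(a+b)-\gamma|a-b|+C_1\,2^{-|v-v'|}\min\{a,b\}+\frac{C_1m}K.
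\end{equation}
\end{prop}
\begin{proof}
First let $m=2^KK^2e$, and put $D_v=2^vKe\le m/K$. Obtain $A'_v$ by inserting a block of size $2^v\lfloor(P_1-P_0)Ke\rfloor$ at every multiple of $D_v$ in $[0,m)$. The number of new symbols does not depend on $v$, and it lies between $wm-O(m/K)$ and $wm$. This proves the first assertion. The word $A'_v$ has density $P_1$ with error $O(D_v)$.

Write $\xi=2^{-|v-v'|}$. Every matching has $|\mu|=O(\min\{a,b\}+m/K)$. This implies \eqref{eq:inner} when $\xi$ exceeds a given positive constant. So assume that $\xi$ is small and, by symmetry, that $v<v'$. Put $A=A_{v'}$, $A'=A'_{v'}$, $B=A_v$ and $B'=A'_v$.

\emph{The diagonal rate of $(A,B')$.} By (a) and Lemma~\ref{lem:glue}, the pair $(A,B)$ has a global price with first coordinate at least $P_0$, coordinate sum $\nu+O(1/K)$ and error $O(e)$. By Lemma~\ref{lem:runs}, inserting the blocks of $B'$ raises this price by only $O(e/D_v)=O(1/K)$. Hence $(A,B')$ has diagonal rate $\nu+O(1/K)$ with error $O(D_v)$. The same lemma turns each separated price $(X,Y)$ of the base family into the separated price $(X,Y^++O(1/K))$ for $(A,B')$, with error $O(D_v)$.

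\emph{The diagonal rate of $(A',B')$.} By (b) and Lemma~\ref{lem:glue}, the pair $(A,B')$ has a global price with second coordinate at least $P_1$, coordinate sum $\nu+O(1/K)$ and error $O(D_v)$. Inserting the blocks of $A'$ raises it by only $O(D_v/D_{v'})=O(\xi)$. Hence $(A',B')$ has diagonal rate $\nu+O(\xi+1/K)$ with error $O(m/K)$.

\emph{A separated price for $(A',B')$.} Take $(X,Y)$ from (c). By continuity there is a constant $x<\nu/2$ with $Y^+<x$ and $X+w(1-x/P_1)_+<x$. Then $(X,x)$ is a separated price for $(A,B')$. By Lemma~\ref{lem:runs}, $(x+O(\xi),x)$ is one for $(A',B')$, with error $O(m/K)$.

Let $\gamma=(\nu/2-x)/3$. Since $\xi$ is small, $(\nu/2-2\gamma,\nu/2-2\gamma)$ is a separated price for $(A',B')$. Lemma~\ref{lem:glue} gives
\[
|\mu|\le(\nu/2-\gamma)(a+b)+\bigl(2\gamma+O(\xi+1/K)\bigr)\min\{a,b\}+O(m/K),
\]
which is \eqref{eq:inner}.

If $\tau_D=0$ and $m=Ke$, take $A'_v=A_v$. Condition (c) gives a separated price with both coordinates below $\nu/2$, so the last step applies directly when $v\ne v'$. The case $v=v'$ is covered by the trivial bound, as before.
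\end{proof}

\subsection{The outer code}

Two random inner words have average loss $O(1/K)$ in \eqref{eq:inner}. An alignment of two concatenations could seek out pairs with a larger loss. The term $-\gamma|a-b|$ ensures that this gains only a constant factor.

\begin{lemma}\label{lem:outer}
In the setting of Proposition~\ref{prop:inner}, suppose that $\nu<\rho$ and $n\ge K^2\rho m$. There is a constant $C_2$ such that the following hold with $\delta=1-\nu/\rho-C_2/K$.
\begin{enumerate}
\item If $V=\{1,\dots,K\}$, then $\log\Lambda_q(n,\delta,\tau_I,\tau_D)\ge n/(4K\rho m)$.
\item If distinct elements of $V$ differ by at least $\log K$, then $\Lambda_q(n,\delta,\tau_I,\tau_D)\ge|V|$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $M=\lfloor n/(\rho m)\rfloor$. For $\bv\in V^M$, let $\bc_\bv=A'_{v_1}\cdots A'_{v_M}$, placed on $[0,Mm)$.

Take a longest matching of $(\bc_\bv,\bc_{\bv'})$. Cut it according to the pair $(r,r')$ of inner words that contain the matched symbols. There are at most $2M$ pieces. Let $a_{rr'}$ and $b_{rr'}$ be their widths and heights, and let $\xi_{rr'}=2^{-|v_r-v'_{r'}|}$.

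Join $(0,0)$, the first and last points of the pieces, and $(Mm,Mm)$ by a monotone polygonal path. Let $S$ be the total variation of $i-j$ along this path. The quantity $\frac\nu2(a+b)-\gamma|a-b|$ is nonnegative on the segments outside the pieces. Thus \eqref{eq:inner} gives
\begin{equation}\label{eq:outer}
\LCS(\bc_\bv,\bc_{\bv'})\le\nu Mm-\gamma S+C_1\sum_{(r,r')}\xi_{rr'}\min\{a_{rr'},b_{rr'}\}+\frac{2C_1Mm}K.
\end{equation}
In case 2, take the $|V|$ constant sequences $\bv$. Then $\xi_{rr'}\le1/K$, so all pairwise LCS are at most $(\nu+O(1/K))Mm$.

For case 1, call a set of pairs $(r,r')$ a \emph{chain} if it is strictly increasing in both coordinates. The weights $\min\{a_{rr'},b_{rr'}\}/m$ sum to at most $1$ for each fixed $r$ and for each fixed $r'$. By integrality of the bipartite matching polytope, the pieces contain a chain $\mathcal S$ with
\[
\sum_{(r,r')}\xi_{rr'}\min\{a_{rr'},b_{rr'}\}\le m\sum_{(r,r')\in\mathcal S}\xi_{rr'}.
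\]
Put $\beta=\gamma/C_1$ and $Z=\sum_{\mathcal S}\xi_{rr'}-\beta S/m$. The two middle terms of \eqref{eq:outer} sum to at most $C_1mZ$.

For a chain $(r_k,r'_k)_{k\ge1}$, write $o_k=r_k-r'_k$ and $o_0=0$. On the piece $(r_k,r'_k)$, the value of $i-j$ is within $m$ of $o_km$. Hence every subchain of $\mathcal S$ satisfies $S/m\ge\sum_k(|o_k-o_{k-1}|-2)$. Using $\exp(\xi)\le1+2\xi$ on $[0,1]$ and expanding the product over $\mathcal S$, we get
\[
\exp(Z)\le\sum_{\text{all chains}}\ \prod_k2\xi_{r_kr'_k}\exp\bigl(-\beta(|o_k-o_{k-1}|-2)\bigr).
\]

Now let $\bv,\bv'$ be independent and uniform. Along a fixed chain, the variables $\xi_{r_kr'_k}$ are independent, each with mean at most $3/K$. A chain is determined by the set $\{r_k\}$ and the increments $o_k-o_{k-1}$. Therefore
\[
\mathbb E\exp(Z)\le(1+C_3/K)^M,\qquad\text{where } C_3=6\sum_{z\in\mathbb Z}\exp(-\beta(|z|-2)).
\]
By Markov's inequality, $Z>(C_3+1)M/K$ has probability at most $\exp(-M/K)$. A union bound gives $\lfloor\exp(M/(2K))\rfloor\ge2^{n/(4K\rho m)}$ words $\bc_\bv$ whose pairwise LCS are at most $(\nu+O(1/K))Mm$.

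In both cases the chosen words have a common length $n'$ with $0\le n-n'=O(n/K)$. Append $n-n'$ zeros to each of them, and to the concatenation of $M$ copies of $\by$. The resulting words have length $n$ and lie in one list. Their pairwise LCS are at most $(\nu/\rho+O(1/K))n<n$. In particular, they are distinct.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:del}]
Let $\Gamma=\{1,\dots,q-1\}$, so $g=q-1$. Let $p$ be the smaller root of
\begin{equation}\label{eq:p}
(1-p)(1-gp)=2p.
\end{equation}
Evaluating both sides at $0$ and at $1/(q+1)$ shows that $0<p<1/(q+1)$. Put $\nu=1+gp$. Solving \eqref{eq:p} gives $1-\nu/q=\delta_q$. Set
\[
\rho=\frac\nu{1-\tau_D}<q,\qquad P_0=p,\qquad P_1=\frac{\rho-1}g<1.
\]
Then $w=\rho-\nu=\tau_D\rho$ and $w<g(1-p)$.

We first find pairs $(X,1-X)$ with $p\le X\le1-p$ that satisfy (a), (b) and (c). For these pairs $Y^+=Y$. The choice $X=p$ satisfies (a). It also satisfies (b), since $p+\max\{1-p,P_1\}<1+p\le\nu$.

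For (c), let $X^*=1-\nu/2$. By \eqref{eq:p}, $X^*=p/(1-p)$, so $p<X^*<1/2$. Since $P_1<1$,
\[
X^*+w\bigl(1-\nu/(2P_1)\bigr)_+\le X^*+wX^*<X^*+gp=\nu/2.
\]
Hence any $X$ slightly larger than $X^*$ satisfies (c). Choose $\zeta$ so small that the conditions still hold when $2q\zeta$ is added to both coordinates of these pairs.

Start from the word with one zero at each integer of $[0,m)$. With error $1$, it has density $0$, and every $(X,1-X)$ with $0\le X\le1$ is a global price for two copies of it. Let $\by$ be obtained by taking the whole layer with parameters $(1,\lfloor pK\rfloor/K)$. Put $e=K^{5T+9}$, $m=2^KK^2e$, and $A_v=\by$ for $1\le v\le K$.

Apply Lemma~\ref{lem:layer} with $\omega=q$. As $P'\le p$, each $(X+2q\zeta,1-X+2q\zeta)$ with $p\le X\le1-p$ is a separated price with error $e$. The word $\by$ has density $p$, length between $(\nu-O(1/K))m$ and $\nu m$, and at most $\nu|I|+O(e)$ symbols in any interval $I$. The last bound gives diagonal rate $\nu$. So we have a base family.

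Lemma~\ref{lem:outer} now applies with $1-\nu/\rho=\tau_D$ and $m=2^{O(K)}$. Choosing a prime $K$ between $C_2/\epsilon$ and $2C_2/\epsilon$ proves the theorem.
\end{proof}

\section{Tightness for General Insertions and Deletions}\label{sec:gen}

\begin{theorem}\label{thm:gen}
Let $q\ge2$ and $0<\Delta(\tau_I,\tau_D)<(q-1)/(q+1)$. Put $F(\epsilon)=1/\epsilon$ if $\tau_D>0$, and $F(\epsilon)=\log^2(1/\epsilon)$ if $\tau_D=0$. There are $C,\epsilon_0>0$ such that for $0<\epsilon\le\epsilon_0$ and $n\ge2^{CF(\epsilon)}$,
\[
\log\Lambda_q(n,\Delta-\epsilon,\tau_I,\tau_D)\ge2^{-CF(\epsilon)}n.
\]
\end{theorem}

Each codeword should now retain a fraction
\[
\theta_0\triangleq\frac{1-\tau_D}{1-\tau_D+\tau_I}
\]
of the received word. We build the received word from $O(\log K)$ layers, and let the codewords select its blocks according to a design.

\begin{defn}
Let $0<\theta'\le1$ be a constant. A \emph{$\theta'$-design} on $V$ is a sequence of $K^2$ subsets of $V$ with two properties. All elements lie in the same fraction $\theta\ge\theta_0$ of the subsets. Any two distinct elements lie together in a fraction at most $\theta(\theta'+O(1/K))$ of the subsets.
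\end{defn}

\begin{lemma}\label{lem:basegen}
Suppose that $(1-\tau_D)\theta'>2/(q+1)$ and that there is a $\theta'$-design on $V$. Then there is a base family indexed by $V$ with
\[
\Gamma=\Sigma_q,\qquad P_0=1,\qquad P_1=\frac1{1-\tau_D},\qquad\rho=qP_1,\qquad\nu=q\theta',\qquad e=2^{O(\log^2K)}.
\]
We may take either $m=Ke$ or $m=2^KK^2e$.
\end{lemma}
\begin{proof}
Let $\kappa_0=(q-1)/(q+1)$. Note that $q(1-\kappa_0)=1+\kappa_0=2q/(q+1)$. By hypothesis we can choose $0<\gamma<1/(q+1)$ with
\begin{equation}\label{eq:slack}
P_1(1+\kappa_0+5\gamma)\le q\theta'.
\end{equation}
Put $\kappa=\kappa_0+\gamma<1$. Let $0<\eta_0\le\gamma/(8q)$ be sufficiently small in terms of $q$ and $\gamma$, and use layers with $\zeta=(\theta_0\eta_0/2)^2$.

We add layers one at a time, while updating a number $P$ and a power $e$ of $K$. We maintain the following statement for all distinct $v,v'\in V$.
\begin{quote}
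$(*)$ With error $e$, the words $A_v,A_{v'}$ have density $P$, separated prices $(\kappa P,P)$ and $(P,\kappa P)$, and diagonal rate $\nu_P=q(\theta'+C_4/K)P$.
\end{quote}
Here $C_4$ exceeds the implied constant of the design by $1$. For large $K$ we have $(1+\kappa+4\gamma)P\le\nu_P\le2qP$.

Initially $\by$ and all $A_v$ are empty, $P=\lceil1/\eta_0\rceil$ and $e=1$, so $(*)$ holds. While $P<K$, use the layer with parameters $(e,\lambda)$, where $\lambda=\lfloor\eta_0P\rfloor$. In each region, assign the subsets of the design cyclically to the sites. The word $A_v$ takes the sites whose subset contains $v$, and $\by$ takes all sites. Update
\[
P'=P+\theta\lambda=(1+\eta)P,\qquad e'=K^4R=eK^{5T+9}.
\]
We have $\theta_0\eta_0/2\le\eta\le\eta_0$, so there are $O(\log K)$ steps. The final error is $2^{O(\log^2K)}$ and does not depend on $m$. We may therefore fix $m$ in advance as $K$ or $2^KK^2$ times the final error.

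We check that a step preserves $(*)$. Let $A,B$ be two words with distinct indices, and let $A',B'$ be the new words. Lemma~\ref{lem:layer}, with $\omega=qP'$, gives the density.

\emph{Separated prices.} By convexity, $(X,Y)=((\kappa+\kappa_0\eta)P,(1-\kappa_0\eta)P)$ is a separated price for $(A,B)$. Apply Lemma~\ref{lem:layer}, where $w=q\eta P$ and $\zeta\le\eta^2$. The coordinates of the new price are at most
\begin{align*}
\bigl(\kappa+\kappa_0\eta+O_q(\eta^2)\bigr)P&=\kappa P'-\bigl(\gamma\eta-O_q(\eta^2)\bigr)P,\\
\bigl(1-\kappa_0\eta+q(1-\kappa)\eta+O_q(\eta^2)\bigr)P&=P'-\bigl(q\gamma\eta-O_q(\eta^2)\bigr)P.
\end{align*}
For large $K$, the implied constants here depend only on $q$. Since $\eta_0$ is small, $(\kappa P',P')$ is a separated price. By symmetry so is $(P',\kappa P')$.

\emph{Diagonal rate.} Apply Lemma~\ref{lem:glue} to $(A,B)$ with $\gamma P$ in place of $\gamma$, so that $Q=e/(\gamma P)$. With error $O(e)$ we obtain the following.
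\begin{itemize}
\item The pair $(\nu_P-(1+\gamma)P,(1+\gamma)P)$, its mirror image, and their average $(\nu_P/2,\nu_P/2)$ are global prices.
\item Matchings without near points obey the price $(\nu_P/2-\gamma P,\nu_P/2)$. This follows by starting from the average of the two separated prices.
\end{itemize}

Let $\mu$ be a matching of $(A'_I,B'_I)$, and let $r$ be the number of sites of the new layer in $I$. For consecutive sites $x<x'$ in $I$, call the interval $(x+Q,x'-Q)$ their \emph{core}. It has length at least $(x'-x)/2$, because $x'-x\ge eK^5$. Whenever $\mu$ has a near point $(i,j)$ with $i$ in a core, choose one such point and cut $\mu$ just after it. Both coordinates of that point lie strictly between the two sites.

Each piece $\mu'$ lies in a square $I'\times I'$. The interval $I'$ runs from the smaller coordinate of the preceding cut point to the larger coordinate of the following one, with the ends of $I$ used where there is no such point. Every site in $I$ lies in exactly one $I'$, and $\sum|I'|\le|I|+Qr$. There are two cases.

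Suppose first that $I'$ contains at most one site. By symmetry, assume that $B'$ takes its block only if $A'$ does. Discard the matches that use the block of $B'$. Apply \eqref{eq:runs} to the rest, with the global price whose second coordinate is $(1+\gamma)P$. This gives
\[
|\mu'|\le\nu_P|I'|+u(I')+O(e),
\]
where $u(I')$ is the total length of the new blocks in $I'$ that both words take.

Suppose next that $I'$ contains sites $x_1<\dots<x_k$ with $k\ge2$. Sites are midpoints of cells, so their blocks have total length at most $2q\lambda(x_k-x_1)$. Discard the matches that use a new block of either word. There are at most $4q\lambda(x_k-x_1)\le\gamma P(x_k-x_1)/2$ of them. Cut the rest into $2k-1$ parts, according to whether the first coordinate lies in one of the $k-1$ cores or in one of the intervals around them. We made no cut in these cores, so the parts in them have no near points. Apply $(\nu_P/2-\gamma P,\nu_P/2)$ to those parts and $(\nu_P/2,\nu_P/2)$ to the others. The remaining matches number at most
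\[
\nu_P|I'|-\gamma P(x_k-x_1)/2+O(ke).
\]
Hence $|\mu'|\le\nu_P|I'|+O(ke)$.

Summing over the pieces, and using $\nu_PQ=O(e)$, gives $|\mu|\le\nu_P|I|+u(I)+O((r+1)e)$. We have $r\le|I|/(eK^5)+1$. The design gives
\[
u(I)\le q\bigl(\theta'+(C_4-1)/K\bigr)(P'-P)|I|+O(K^3E_T).
\]
Since $P'-P\ge\theta_0$, it follows that $|\mu|\le\nu_{P'}|I|+e'$. The implied constants are the same in every step. Thus $(*)$ is preserved.

\emph{Conclusion.} At the end, $K\le P\le2K$. Every $A_v$ has length $q(P-\lceil1/\eta_0\rceil)m$, and $|\by|=|A_v|/\theta$. Multiply all positions, as well as $m$ and $e$, by $P$. Since $1/\theta-1\le\tau_I/(1-\tau_D)$, the first two properties of Definition~\ref{def:base} hold. The separated prices are now $(\kappa,1)$ and $(1,\kappa)$. We check the third property, with $w=q(P_1-1)$, using \eqref{eq:slack}.

The pair $(1,\kappa)$ satisfies (a). For $(\kappa,1)$, both $Y^+$ and $P_1$ are at most $1+(1+\kappa_0)(P_1-1)$. So the left side of (b) is at most $(1+\kappa_0)P_1+\gamma<\nu$.

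For (c), take $X=Y=x_0=(1+\kappa)/2$. We have $q(1-x_0)\le x_0$ and $P_1x_0<\nu/2$. Both left sides in (c) are therefore at most $x_0+q(P_1-1)(1-x_0)\le P_1x_0<\nu/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gen}]
Let $V=\{1,\dots,K\}$ and $\theta=\lceil\theta_0K\rceil/K$. For each $(\alpha,\beta)\in\mathbb Z_K^2$, take the set of $v\in V$ for which $(\alpha+\beta v)\bmod K$ lies in $\{0,\dots,\theta K-1\}$. Each element lies in a fraction $\theta$ of these sets. Since $K$ is prime, two distinct elements lie together in a fraction $\theta^2$. So this is a $\theta_0$-design.

We have $(1-\tau_D)\theta_0=1-\Delta>2/(q+1)$, and Lemma~\ref{lem:basegen} gives a base family with $\nu/\rho=1-\Delta$. Use $m=2^KK^2e=2^{O(K)}$ if $\tau_D>0$, and $m=Ke=2^{O(\log^2K)}$ if $\tau_D=0$. Apply Lemma~\ref{lem:outer} with a prime $K$ between $C_2/\epsilon$ and $2C_2/\epsilon$.
\end{proof}

\begin{rmk}\label{rmk:uniform}
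The constants in Corollary~\ref{cor:upper} and Theorems~\ref{thm:del} and~\ref{thm:gen} depend on the radii only through bounds on the parameters and the slack in finitely many strict inequalities. They can therefore be chosen uniformly for all admissible radii near a given pair. In Theorem~\ref{thm:gen}, the cases $\tau_D=0$ and $\tau_D>0$ are treated separately.
\end{rmk}

\section{Comparison with Previous Bounds}\label{sec:comp}

\subsection{The HY bound}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We have $\Delta(J,\tau_D)=\delta$. Near this point $\Delta$ is smooth, with positive derivative in $\tau_I$. We use Remark~\ref{rmk:uniform} throughout.

Increasing both radii by $c/\log n$ increases $\Delta$ by $O(c/\log n)$. So part 1 follows from Corollary~\ref{cor:upper} when $c$ is small.

For the radii in parts 2 and 3, we have $\Delta=\delta+\epsilon$ with $\epsilon=\Theta(C/\log n)$. When $C$ is large, Theorems~\ref{thm:gen} and~\ref{thm:del} give $\log\Lambda_q\ge n^{2/3}$.
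\end{proof}

Now let $\tau_D=0$ and $0<\delta<(q-1)/(q+1)$. The same argument, with $F(\epsilon)=\log^2(1/\epsilon)$, gives lists larger than $2^{\sqrt n}$ at $\tau_I=\delta/(1-\delta)+2^{-c\sqrt{\log n}}$ for a small $c>0$. Thus part 1 of Theorem~\ref{thm:main} fails without the assumption $\tau_D>0$.

\subsection{Fixed list size}

Liu, Tjuawinata and Xing \cite{LTX23} asked whether their radius for list size $L$ can be improved, and Yang \cite[Corollary 1.8]{Yan26} improved it. We show that, below distance $(q-1)/(q+1)$, no further asymptotic improvement is possible over any alphabet. For $L\ge1$, put $u=(L+1)\theta_0$, $r=\lfloor u\rfloor$ and
\[
\Delta_L\triangleq1-(1-\tau_D)\,\frac{r(2u-r-1)}{Lu}.
\]
The first part of the next theorem is Yang's bound. We include its short proof.

\begin{theorem}\label{thm:fixedL}
Fix $q\ge2$, $L\ge1$, the radii, and $\delta>0$.
\begin{enumerate}
\item If $\delta>\Delta_L$, then $\Lambda_q(n,\delta,\tau_I,\tau_D)\le L$ for all $n$.
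\item If $\delta<\Delta_L<(q-1)/(q+1)$, then $\Lambda_q(n,\delta,\tau_I,\tau_D)>L$ for all large $n$.
\end{enumerate}
\end{theorem}
\begin{proof}
Suppose that a list has $L+1$ members. Define the sets $Y_\bc$ as in Section~\ref{sec:johnson}, and let $k_i$ count those that contain $i$. Every integer $k$ satisfies $k(k-1)\ge r(2k-r-1)$. Hence
\[
\sum_{\bc\ne\bc'}\LCS(\bc,\bc')\ge\sum_{i=1}^Nk_i(k_i-1)\ge r\bigl((2L+1-r)(n-s)-(r+1)t\bigr)\ge L(L+1)(1-\Delta_L)n.
\]
This forces $\delta\le\Delta_L$, and proves the first part.

For the second part, constants may depend on $L$. Let $V$ consist of the first $L+1$ positive multiples of $\lceil\log K\rceil$. Consider the permutation-invariant distribution on subsets of $V$ that is supported on sizes $r$ and $r+1$ and has mean size $u$. A given element is included with probability $\theta_0$. A given pair is included with probability $\theta_0\theta'$, where $\theta'=r(2u-r-1)/(Lu)$.

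List each subset of probability $\pi$ exactly $\lfloor\pi K^2\rfloor$ times, and fill the remaining $O(1)$ places with $V$. This is a $\theta'$-design, and $(1-\tau_D)\theta'=1-\Delta_L>2/(q+1)$. By Lemma~\ref{lem:basegen} and the second part of Lemma~\ref{lem:outer}, for all large $n$ there is a list of $L+1$ words with relative distance at least $\Delta_L-O(1/K)$. Take $K$ large enough that this exceeds $\delta$.
\end{proof}

\begin{rmk}
Theorem~\ref{thm:johnson} needs only the distance of a code. It applies, for example, to the positive-rate codes of \cite{BGH17} throughout their range. It adds essentially nothing for the Reed--Solomon, Varshamov--Tenengolts and Helberg codes considered in \cite{LTX23}. For those codes either $q\ge n$ or the distance is bounded, and the gain is less than one symbol.
\end{rmk}

\begin{rmk}
For binary codes, the leading term of the Johnson radius remains undetermined between $1/3$ and the zero-rate threshold $\sqrt2-1$. For deletions only, it remains undetermined between $(\sqrt3-1)/2$ and $\sqrt2-1$. We do not claim that either lower endpoint is best possible.
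\end{rmk}

\end{document}
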